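# A Sharp Analysis of the Label Savings of Manifold Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manifold regularization restricts a learner to functions whose graph Laplacian energy is at most some level $\tau$. Mey, Viering and Loog showed that, in a regression setting and up to logarithms, this saves only a constant factor in labels, and observed that the constant can be large. We determine how large, for Gaussian weights and arbitrary input distributions on $\mathbb R^d$. Suppose that $n$ labels suffice when the input distribution is known, and put $\Lambda=1/(n\tau)$. The worst-case factor by which a supervised learner needs more labels has order $1$ on the line, $\Lambda^{2/3}/\log\Lambda$ in the plane, $\Lambda/((\log\Lambda)^3(\log\log\Lambda)^{3/2})$ in dimension three, and $\Lambda$ in every higher dimension. We then show that the largest factor which the Rademacher complexity of the regularized class can certify has order $\Lambda^{1/2}/(\log\Lambda)^{3/4}$ for every $d\ge2$.

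**Keywords:** Semi-supervised learning · Sample complexity · Manifold regularization · Branched transport

## 1 Introduction

Manifold regularization (MR) uses unlabeled data to penalize functions that differ on nearby inputs [2]. Mey, Viering and Loog [16] proved that, for the square loss and convex classes of finite pseudo-dimension, MR improves the sample complexity by at most a constant, up to logarithmic factors. They close with two concentric circles in the plane. There, a rich hypothesis class and strong regularization make this constant arbitrarily large.

We ask how large the constant can be at a given strength of regularization. We allow all bounded hypotheses and all input distributions on $\mathbb R^d$, so that the energy bound $\tau$ is the only restriction. Consider the distributions on which $n$ labels suffice once the distribution is known. We call the factor by which a supervised learner needs more labels the *gain*. For large $\Lambda=1/(n\tau)$ its exact order is as follows.

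| Dimension | Gain $G_d(\Lambda)$ |
|---|---|
| $d=1$ | $1$ |
| $d=2$ | $\Lambda^{2/3}/\log\Lambda$ |
| $d=3$ | $\Lambda/\big((\log\Lambda)^3(\log\log\Lambda)^{3/2}\big)$ |
| $d\ge4$ | $\Lambda$ |

The exponents arise because the penalty is an average over *pairs* of inputs. A thin strand of data conducts in proportion to the square of its mass per unit length, so it pays to merge strands. The extremal distributions consist of two interleaved branching networks, like arteries and veins. Their design is a branched transport problem whose critical dimension is three.

Section 2 covers earlier work and Section 3 defines the gain. Section 4 introduces one supervised learner, least squares over step functions, which attains all our upper bounds. Section 5 proves the table. Section 6 determines how much of the gain a Rademacher analysis can certify, and Section 7 discusses the scope of the results.

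## 2 Related Work

Niyogi [19] and Globerson et al. [9] construct problems that are learnable when the input distribution is known and unlearnable otherwise. Singh et al. [20] and Azizyan et al. [1] obtain polynomial separations for classes defined by cluster margins or density-sensitive distances. Göpfert et al. [11] compare the notions of improvement behind such results. From [1] we borrow the idea of tendrils attached to one class or the other by hidden signs, as well as the use of a density-dependent path length.

For a fixed hypothesis class, Ben-David et al. [3] show that the gain is constant in some basic problems on the line. Darnstädt et al. [7] and Golovnev et al. [10] bound it from above and below in terms of the VC dimension. Green et al. [12] analyze the rates of Laplacian smoothing for densities bounded above and below.

Our geometric tools come from branched transport [4, 8, 21], where moving a flow $s$ costs $s^\alpha$ per unit length. A cube in $\mathbb R^d$ can be supplied at finite cost exactly when $\alpha>1-1/d$. At the critical exponent, Bethuel [5] proved a logarithmic lower bound for supplying a grid. Lemma 4 is an estimate of this kind for $\alpha=2/3$, and the weights in our lower bound follow Murray's law for blood vessels [17].

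The present results differ from these in that the class depends on the distribution, the base class has infinite pseudo-dimension, and no density is assumed. To our knowledge, no matching bounds on the gain of MR in terms of its regularization level were known in any dimension.

## 3 The Semi-Supervised Setting

Let $(X,Y)$ take values in $\mathbb R^d\times[-1,1]$, let $P$ be the law of $X$, and let $Q(f)=\mathbb E(f(X)-Y)^2$. With $W(x,x')=e^{-\|x-x'\|^2}$ define
$$
R(f)=\iint W(x,x')\,(f(x)-f(x'))^2\,dP(x)\,dP(x'),
$$
$$
\mathcal F_\tau=\{f:\mathbb R^d\to[-1,1]\text{ measurable}\;:\;R(f)\le\tau\}.
$$
This is the class $\mathcal F^\psi_\tau$ of [16] for MR over all bounded functions. Stronger regularization corresponds to smaller $\tau$. Since $P$ is arbitrary, any other bandwidth reduces to this one by rescaling.

The *excess risk* of a learner with output $\hat f$ is $\mathbb E\,Q(\hat f)-\inf_{f\in\mathcal F_\tau}Q(f)$. Fix $0<\epsilon<\epsilon'<1$, which may be arbitrarily close.

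Let $\mathcal P_{\rm semi}$ be the set of all $P$ for which some learner that knows $P$ and receives $n$ labeled points has excess risk at most $\epsilon$, whatever the conditional law of $Y$. For a set $\mathcal P$ of input distributions, let $N(\mathcal P)$ be the least sample size at which one supervised learner has excess risk at most $\epsilon'$ for all $P\in\mathcal P$ and all conditional laws. The gain is $N(\mathcal P_{\rm semi})/n$. Both learners compete with the same class, so the gain measures only the value of knowing $P$.

For a class $\mathcal H$ of functions into $[-1,1]$ and independent uniform signs $\sigma_i$, put
$$
\operatorname{Rad}_n(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\sigma_ih(X_i),
$$
with an outer expectation where needed. We use two standard facts.

* By symmetrization and contraction, empirical risk minimization over $\mathcal H$ has expected risk at most $\inf_{\mathcal H}Q+8\operatorname{Rad}_n(\mathcal H)$ [15].
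* By Haussler's packing bound and chaining, $\operatorname{Rad}_n(\mathcal H)\le C\sqrt{\operatorname{Pdim}(\mathcal H)/n}$ [13, 15].

Constants $c,C,C_1$ depend only on $d$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend on $d,\epsilon,\epsilon'$. We fix $\eta>0$ so small that each of the finitely many terms $C\eta$ below is less than $\min(\epsilon,\epsilon'-\epsilon,1-\epsilon')$.

## 4 A Framework for Comparing the Two Learners

Each upper bound splits the input space in two. On one part, the functions in $\mathcal F_\tau$ are close to step functions with few steps. On the other part they vary so freely that knowing $P$ does not help.

**Cells.** For $v\in\mathbb Z^d$ define the *cell* $B_v=v+[0,1)^d$ and
$$
p_v=P(B_v),\qquad q_v=\sum_w e^{-|v-w|_1}p_w,\qquad \deg(x)=\int W(x,x')\,dP(x').
$$
Then $p_v\le q_v$, and for $x\in B_v$, $x'\in B_w$,
$$
\begin{gathered}
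\sum_vq_v\le C,\qquad q_w\ge e^{-|v-w|_1}q_v,\qquad \deg(x)\le Cq_v,\\
W(x,x')+\|\nabla W(x,x')\|\le Ce^{-3|v-w|_1}.
\end{gathered}\tag{1}
$$

**Step functions.** Order $\mathbb R^d$ by a Borel injection into $\mathbb R$ under which every dyadic cube $2^jB_v$, $j\in\mathbb Z$, is an order interval. The Z-order, which interleaves binary digits within each orthant, has this property. On the line we take the usual order.

Let $\mathcal H_V$ consist of the functions into $[-1,1]$ that are constant on each part of some partition into at most $V$ intervals. The *$K$-quantile partition* consists of the quantile points of levels $i/K$ and the intervals between them. It has at most $2K$ parts, and each is a point or has mass at most $1/K$.

We say that *$V$ steps suffice* for $\mathcal P$ if, for every $P\in\mathcal P$, every conditional law and every $f\in\mathcal F_\tau$, some $h\in\mathcal H_V$ satisfies $Q(h)\le Q(f)+\epsilon+C\eta$.

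**Lemma 1.** *If $V$ steps suffice for $\mathcal P$, then $N(\mathcal P)\lesssim V$.*

*Proof.* Take $2V$ ordered points with thresholds and group them into consecutive pairs. In each pair, require a value above the larger threshold and a value at most the smaller one, at the respective points. This forces $V$ jumps, so $\operatorname{Pdim}(\mathcal H_V)<2V$. Now minimize the empirical risk over $\mathcal H_V$ with $\lceil V/\eta^2\rceil$ labels. ∎

Write $f_A$ for the $P$-mean of $f$ on $A$, taken as $0$ if $P(A)=0$. By Cauchy–Schwarz,
$$
\Big(\int_A|f-f_A|\,dP\Big)^2\le\frac12\iint_{A\times A}(f(x)-f(x'))^2\,dP\,dP.\tag{2}
$$
If $f,h$ map into $[-1,1]$ and $h=0$ on a set $Z$, then
$$
Q(h)-Q(f)\le P(Z)+4\int_{Z^c}|f-h|\,dP.\tag{3}
$$

**Lemma 2.** *For $f\in\mathcal F_\tau$ and distinct dyadic cubes $A_1,\dots,A_V$ of side $g$,*
$$
\sum_i\int_{A_i}|f-f_{A_i}|\,dP\le\big(e^{dg^2}V\tau\big)^{1/2}.
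$$
*In particular, suppose that $e^{dg^2}V\tau\le\eta^2$ and that every $P\in\mathcal P$ gives mass at least $1-\epsilon-C\eta$ to some $V$ such cubes. Then $N(\mathcal P)\lesssim V$.*

*Proof.* Within a cube, $W\ge e^{-dg^2}$. Apply (2) and sum by Cauchy–Schwarz. For the second claim, let $h=f_{A_i}$ on $A_i$ and $h=0$ elsewhere. Then $h\in\mathcal H_{2V+1}$, and (3) and Lemma 1 apply. ∎

We exploit membership in $\mathcal P_{\rm semi}$ through one observation. Suppose that the labeling of a set $A$ with $P(A)\le\eta/n$ is drawn independently of the labeling elsewhere. A sample of size $n$ misses $A$ with probability at least $1-\eta$. So at each point of $A$, every learner has expected loss at least $1-\eta$ times the variance of the label there. We combine this with disjointly supported test functions, as in Korevaar's eigenvalue bounds [14].

**Lemma 3.** *Let $P\in\mathcal P_{\rm semi}$. Let countably many functions $u_i:\mathbb R^d\to[0,1]$ vanish outside pairwise disjoint sets of mass at most $\eta/n$, and let $\sum_iR(u_i)\le\eta\tau$. Then $Z=\bigcup_i\{u_i=1\}$ has mass at most $\epsilon+2\eta$.*

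*Proof.* Label the inputs by $f=\sum_i\xi_iu_i$, with independent uniform signs $\xi_i$. Then $\mathbb ER(f)=\sum_iR(u_i)$, so $f\in\mathcal F_\tau$ with probability at least $1-\eta$. In that case $\inf_{\mathcal F_\tau}Q=0$, and otherwise $\inf_{\mathcal F_\tau}Q\le Q(0)\le1$. Every learner has average risk at least $(1-\eta)P(Z)$. Hence $(1-\eta)P(Z)-\eta\le\epsilon$. ∎

## 5 Analysis of the Gain

We can now state the first main result.

**Theorem 1.** *There are $n_0$ and $\Lambda_0$, depending only on $d,\epsilon,\epsilon'$, such that the following holds for all $n\ge n_0$ and $\tau>0$. If $\Lambda=1/(n\tau)\ge\Lambda_0$, then*
$$
\frac{N(\mathcal P_{\rm semi})}{n}\asymp G_d(\Lambda)=
\begin{cases}
1,&d=1,\\
\Lambda^{2/3}(\log\Lambda)^{-1},&d=2,\\
\Lambda(\log\Lambda)^{-3}(\log\log\Lambda)^{-3/2},&d=3,\\
\Lambda,&d\ge4.
\end{cases}
$$
*If $\Lambda<\Lambda_0$, then $N(\mathcal P_{\rm semi})\asymp n$.*

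The upper bounds are Propositions 1–3 and the lower bounds are Proposition 4.

### 5.1 Sample Complexity Bounds

The first bound settles $d\ge4$, and also bounded $\Lambda$ in every dimension.

**Proposition 1.** *For all $d,n,\tau$ we have $N(\mathcal P_{\rm semi})\lesssim n+1/\tau$.*

*Proof.* Fix $P\in\mathcal P_{\rm semi}$, a conditional law and $f\in\mathcal F_\tau$. Call a cell *heavy* if $p_v\ge\tau/\eta^2$, *light* if $p_v<\eta^2\tau$, and *exceptional* if $p_v<\eta q_v$. By (1), the exceptional cells have total mass at most $C\eta$.

Let $K=\lceil n/\eta+\eta^{-9}\rceil$ and let $\delta\in(\eta^4/2,\eta^4]$ be a power of two. Refine the $K$-quantile partition by all dyadic cubes of side $\delta$ in cells that are not light. This gives $\lesssim n+1/\tau$ intervals.

From each interval of mass at most $1/K$, remove the points in heavy or exceptional cells. Call the remainder a *piece* if it has positive mass, and let $T$ be the union of the pieces. Each piece lies in the union of the light cells or in a single cube of side $\delta$. A cell that meets $T$ has $q_v\le\tau/\eta^3$, and it has $q_v\le\eta\tau$ if it is light.

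Define a step function $h$ as follows. On an interval containing a piece $A$, let $h=\mathbb E[Y\mid X\in A]$. On a heavy cell, let $h$ be the mean of $f$. The remaining intervals of mass above $1/K$ are points, and there we let $h=f$. Elsewhere let $h=0$.

There are at most $\eta^2/\tau$ heavy cells. By Lemma 2 and the bound on the exceptional mass, $T^c$ contributes at most $C\eta$ to $Q(h)-Q(f)$. By Lemma 1 it remains to prove
$$
\mathbb E[(h(X)-Y)^2\mathbf 1_T(X)]\le\mathbb E[(f(X)-Y)^2\mathbf 1_T(X)]+\epsilon+C\eta.\tag{4}
$$

For each piece $A$, independently draw $(X_A,Y_A)$ from the law of $(X,Y)$ given $X\in A$. Let $\pi(x)=X_A$ on $A$ and $\pi(x)=x$ off $T$, and put $\tilde f=f\circ\pi$. Consider the random learning problem with input law $P$, label $Y_A$ on $A$, and label $f(x)$ off $T$.

On this problem, the average risk of $\tilde f$ is the expectation on the right of (4). Since pieces have mass at most $\eta/n$, the average risk of any learner with $n$ labels is at least $1-\eta$ times the left side. We show that $\tilde f$ is almost in $\mathcal F_\tau$. First,
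$$
\mathbb E\iint W(\pi(x),\pi(x'))\,(\tilde f(x)-\tilde f(x'))^2\,dP\,dP\le R(f).
$$
Indeed, pairs within one piece contribute zero, and resampling preserves the expected contribution of all other pairs.

Now replace $W(\pi(x),\pi(x'))$ by $W(x,x')$. By (1), pairs with a point in the light part of $T$ add at most $C\eta\tau$. For any other pair in $B_v\times B_w$, the weight changes by at most $C\delta e^{-|v-w|_1}$, and only if one of the points is in $T$. These pairs add at most $C\delta\tau/\eta^3\le C\eta\tau$. Thus $\mathbb ER(\tilde f)\le(1+C\eta)\tau$.

Changing one $X_A$ changes $R(\tilde f)$ by at most $8\int_A\deg\,dP\le CP(A)\tau/\eta^3$. The Efron–Stein inequality [6] gives
$$
\operatorname{Var}R(\tilde f)\le C\tau^2\eta^{-6}\sum_AP(A)^2\le C\eta^3\tau^2.
$$
By Chebyshev's inequality, $\tilde f/(1+C\eta)\in\mathcal F_\tau$ with probability at least $1-C\eta$. The average of $\inf_{\mathcal F_\tau}Q$ in the random problem therefore exceeds the average risk of $\tilde f$ by at most $C\eta$. As $P\in\mathcal P_{\rm semi}$, this proves (4). ∎

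On the line the gain is bounded, however strong the regularization.

**Proposition 2.** *If $d=1$ and $\Lambda$ is large enough, then $N(\mathcal P_{\rm semi})\lesssim n$.*

*Proof.* Fix $P\in\mathcal P_{\rm semi}$ and $f\in\mathcal F_\tau$. Put $K_0=\lceil n/\eta\rceil$, $K=\lceil4/\eta^3\rceil K_0$ and $\theta=\tau/(\eta^2K)$. Let $I$ range over the at most $K$ open intervals of the $K$-quantile partition. Let $\kappa(I)$ be the infimum of $R(\varphi)$ over all $\varphi:\mathbb R\to[0,1]$ that equal $0$ to the left of $I$ and $1$ to its right. Call $I$ *loose* if $\kappa(I)<\theta$, and then choose such a $\varphi_I$ with $R(\varphi_I)<\theta$.

We first bound the mass of the loose intervals. Consider an open interval of the coarser $K_0$-quantile partition that contains at least two loose intervals. Let $I,I'$ be the first and the last of them, and put $u=\varphi_I-\varphi_{I'}$. This function vanishes outside the coarse interval, equals $1$ between $I$ and $I'$, and has $R(u)\le4\theta$. As $4K_0\theta\le\eta\tau$, Lemma 3 applies. The first and last loose intervals of all coarse intervals have total mass at most $2K_0/K\le\eta$. So the loose intervals have total mass at most $\epsilon+3\eta$.

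Next we control $f$ on the other intervals. Put
$$
\ell(z)=\int W(z,x)(f(z)-f(x))^2\,dP(x),\qquad R_I=\int_I\ell\,dP,
$$
so that $\sum_IR_I\le\tau$. For $z<z'$ in $I$, let $\tilde f$ equal $f(z)$ to the left of $z$, $f$ on $[z,z']$, and $f(z')$ to the right of $z'$. We claim that
$$
\kappa(I)(f(z)-f(z'))^2\le R(\tilde f)\le R_I+6\deg(z)\ell(z)+6\deg(z')\ell(z').\tag{5}
$$
The first inequality follows by rescaling and clipping $\tilde f$. For the second, pairs within $[z,z']$ contribute at most $R_I$. For the other pairs use $W(x,x')\le W(x,y)W(y,x')$, which holds for $x\le y\le x'$.

Taking $y=z$, pairs with $x<z\le x'\le z'$ contribute at most $\deg(z)\ell(z)$. The symmetric bound holds at $z'$. For $x<z$ and $x'>z'$, write
$$
(f(z)-f(z'))^2\le2(f(z)-f(x'))^2+2(f(z')-f(x'))^2,
$$
and take $y=z$ in the first term and $y=z'$ in the second. Counting both orders of each pair gives (5).

Let $D=\{\deg\le1/K\}$. Integrating (5) over $(I\cap D)^2$ yields
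$$
\kappa(I)\iint_{(I\cap D)^2}(f(z)-f(z'))^2\,dP\,dP\le13R_I/K^2.
$$
By (2) and Cauchy–Schwarz,
$$
\sum_{I\text{ not loose}}\int_{I\cap D}|f-f_{I\cap D}|\,dP\le\frac3K\sqrt{K\tau/\theta}=3\eta.
$$
By (1), at most $CK$ cells meet $D^c$. By Lemma 2, replacing $f$ by its means on these cells costs at most $C\sqrt{K\tau}$ in $L^1(P)$. This is at most $\eta$ for large $\Lambda$.

Let $h=0$ on the loose intervals and $h=f$ at the quantile points. Elsewhere use the cell mean on cells that meet $D^c$, and $f_{I\cap D}$ on the rest of each $I$. Then $h\in\mathcal H_{CK}$, and (3) and Lemma 1 finish the proof. ∎

For $d=2,3$ we need a geometric estimate. A *path* is a finite sequence of distinct points of $\mathbb Z^d$ in which consecutive points are neighbors. Its *cost* is the sum of $q_w^{-1/2}$ over its points $w$. Given $r>0$ and an integer $L\ge1$, we say that $v$ *escapes* if some path from $v$ of cost at most $r$ reaches sup-distance $L$ from $v$.

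**Lemma 4.** *The number of dyadic cubes of side $g\ge1$ that contain an escaping point is at most $Cr^2/\Gamma^3$, where*
$$
\Gamma=\sum_{t=0}^L(1+2t/g)^{-d/3}.
$$

*Proof.* In any finite family of such cubes, at least a fraction $2^{-d}$ have the same index modulo $2$. Choose one escaping point $v$, with path $\gamma_v$, in each of these, say $V$ points in all. Their mutual sup-distances exceed $g$. Hence at most $(1+2t/g)^d$ of them lie within sup-distance $t$ of any point.

Let $\nu_w$ be the number of chosen paths through $w$. Sorting their starting points by distance from $w$ gives
$$
\sum_{v:\,w\in\gamma_v}\big(1+2|v-w|_\infty/g\big)^{-d/3}\le\sum_{i=1}^{\nu_w}i^{-1/3}\le\tfrac32\nu_w^{2/3}.
$$
Each path attains every distance $0,\dots,L$ from its start. Summing over $w$ and applying Hölder's inequality,
$$
V\Gamma\le\tfrac32\sum_w\nu_w^{2/3}\le\tfrac32\Big(\sum_w\nu_wq_w^{-1/2}\Big)^{2/3}\Big(\sum_wq_w\Big)^{1/3}\le C(Vr)^{2/3}.
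$$
Thus $V\le Cr^2/\Gamma^3$. ∎

**Proposition 3.** *If $d\in\{2,3\}$ and $\Lambda$ is large enough, then $N(\mathcal P_{\rm semi})\lesssim nG_d(\Lambda)$.*

*Proof.* Fix $P\in\mathcal P_{\rm semi}$, a power of two $g\ge1$ and an integer $L\ge g$. Identify lattice points with their cells. Tile $\mathbb Z^d$ by boxes of side $\lceil L/\eta\rceil$. By averaging over shifts, we may assume that the points within sup-distance $L$ of another box have total mass at most $2d\eta$.

At most $n/\eta$ boxes have mass above $\eta/n$. For every other box $A$, let $\rho_A(v)$ be the least cost of a path from $v$ to $A^c$, not counting its last point. Put $u_A=\min(1,\rho_A/r)$, extended as a constant on each cell. It vanishes outside $A$.

For neighbors $v,v'$ we have $|u_A(v)-u_A(v')|\le\max(q_v^{-1/2},q_{v'}^{-1/2})/r$, and the left side is nonzero for at most two boxes. Following a shortest path from $v$ to $w$ and using (1), we get, with $t=|v-w|_1$,
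$$
\sum_A(u_A(v)-u_A(w))^2\le\frac{2t^2e^t}{r^2q_v}.
$$
Using (1) again,
$$
\sum_AR(u_A)\le\frac C{r^2}\sum_v\frac{p_v}{q_v}\sum_we^{-|v-w|_1}p_w=\frac C{r^2}.
$$
Choose $r^2=C/(\eta\tau)\asymp n\Lambda$. By Lemma 3, the points at which some $u_A$ equals $1$ have mass at most $\epsilon+2\eta$.

A point of $A$ with $u_A<1$ and at distance more than $L$ from $A^c$ escapes. So all but $\epsilon+C\eta$ of the mass lies in the boxes of large mass or in cells of escaping points. By Lemma 4, these are covered by
$$
V\lesssim n\big((L/g)^d+\Lambda/\Gamma^3\big)
$$
dyadic cubes of side $g$.

For $d=2$, take $L=\lceil\Lambda^{1/3}\rceil$ and the largest $g$ with $e^{2g^2}\le\Lambda^{1/6}$. Then $\Gamma^3\ge g^2L/9$ and $g^2\asymp\log\Lambda$, so $V\lesssim nG_2(\Lambda)$.

For $d=3$, take $L=\lceil\Lambda^{1/4}\rceil$ and the largest $g$ with $e^{3g^2}\le\log\Lambda$. Then $\Gamma\ge\frac g2\log(1+2L/g)\gtrsim g\log\Lambda$ and $g^2\asymp\log\log\Lambda$, so $V\lesssim nG_3(\Lambda)$.

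In both cases $e^{dg^2}V\tau\to0$ as $\Lambda\to\infty$, uniformly in $n$, and Lemma 2 applies. ∎

### 5.2 Example: Interleaved Trees

We now build distributions that attain these bounds. Let $d\ge2$, fix integers $g\ge2$ and $J\ge1$, and put $g_j=(j+1)g$. Write $\mathbf 1=(1,\dots,1)$ and $\mathbf e_i$ for the coordinate vectors.

**Boxes.** A box of level $0$ is a lattice translate of $[-g,g]^d$. Its center is a *leaf*. Suppose that a box of level $j-1$ is $B=\prod_l[0,s_l]$. Take $i\equiv j\pmod d$ and $t=s_i+g_j$. A box of level $j$ is a lattice translate of
$$
\prod_l\big[-g_j,\ s_l+t\,\mathbf 1_{\{l=i\}}+g_j\big],
$$
with the two *children* $B$ and $B+t\mathbf e_i$. It contains $2^j$ leaves. From level $j$ to level $j+d$, a side of length $s$ grows to at most $2s+6dg_{j+d}$. Hence all sides at level $j$ are at most $Cg2^{j/d}$.

**Wires.** For $j\ge1$, the *positive wire* of the box consists of the lattice points on the three segments
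$$
[-g_j\mathbf 1,\ 0],\qquad[-g_j\mathbf 1,\ -g_j\mathbf 1+t\mathbf e_i],\qquad[-g_j\mathbf 1+t\mathbf e_i,\ t\mathbf e_i].
$$
It joins the lower corner of the box to the lower corners of both children. The *negative wire* is its reflection through the center of the box, and it joins the upper corners.

Each leaf carries a sign $\xi$ and has a single wire, of level $0$ and sign $\xi$. This wire runs diagonally from the leaf to the lower corner of its box if $\xi=+1$, and to the upper corner otherwise. Every wire of level $j$ has at most $Cg2^{j/d}$ points.

**Lemma 5.** *Wires of opposite signs and levels $j\ge j'$ have sup-distance at least $g_{j'}$.*

*Proof.* By symmetry, let the wire of level $j$ be positive. If the two boxes are disjoint, they lie in different children of a box of level $j''>j$, and these children are $g_{j''}$ apart.

Otherwise $j\ge1$. Use the coordinates above and pick $l\ne i$. The positive wire satisfies $x_l\le0$. The negative wire of the same box satisfies $x_l\ge s_l\ge2g_{j-1}\ge g_j$. On a negative wire of level $j'<j$, each coordinate exceeds that of the lower corner of its own box by at least $g_{j'}$. That box lies in a child, so $x_l\ge g_{j'}$. ∎

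**Masses.** Let $n\ge\eta^{-2}$. Take $k=\lfloor\eta^2n\rfloor$ boxes of level $J$, and put $G=2^J$ and $M=kG$, the total number of leaves. Place these boxes so far apart that $W\le e^{-g^2/2}/M$ between them.

For $\beta\in\{1/3,2/3\}$, give each point of each wire of level $j$ the mass $a_j=a2^{\beta j}$. Masses add where wires meet. Choose $a$ so that the total is $\eta$, and give each leaf the additional mass $(1-\eta)/M$. This defines a distribution $P_\xi$ for each choice of the leaf signs. The number $a$ does not depend on these signs, and counting points gives
$$
\frac{c\eta}{MgS}\le a\le\frac\eta M,\qquad S=\sum_{j=0}^J2^{j(\beta-1+1/d)}.\tag{6}
$$

The wires of one sign in one box of level $J$ form a *tree*. Its *root* is the corresponding corner of that box. Let $\mathcal T$ be the class of functions into $[-1,1]$ that are constant on each of the $2k$ trees. On the support, $\operatorname{Rad}_n(\mathcal T)\le\sqrt{2k/n}\le2\eta$.

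**Lemma 6.** *The distributions $P_\xi$ have the following properties.*

1. *$\mathcal T\subseteq\mathcal F_{\tau_0}$, where $\tau_0=C_1e^{-g^2/2}/M$.*
2. *If $\tau_0\le\tau$, then $N(\{P_\xi\})>\eta M$.*
3. *If $\beta=2/3$, every $f\in\mathcal F_\tau$ is within $2\eta+C\eta^{-1}(\tau kGg^3S^3)^{1/2}$ of $\mathcal T$ in $L^1(P_\xi)$.*
4. *For every $s>0$, $\operatorname{Rad}_n(\mathcal F_s)\le4\eta+C\eta^{-1}(skG^2g^3S^2)^{1/2}$.*

*Proof.* (1) Count the additional leaf masses as level $0$. Then a lattice point carries mass at most $2^j/M$ at level $j$. Pairs in different boxes of level $J$ contribute at most $4e^{-g^2/2}/M$ to the energy. Within such a box, only pairs of opposite signs contribute. Summing first over the point of lower level and using Lemma 5 bounds their contribution by
$$
8\sum_j\frac{2^j}M\sum_{z\in\mathbb Z^d,\ |z|_\infty\ge g_j}e^{-\|z\|^2}\le\frac{Ce^{-g^2/2}}M.
$$

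(2) Draw the leaf signs independently and uniformly, and label each point by the sign of its wire. By part 1, $\inf_{\mathcal F_\tau}Q=0$. The joint law is a mixture with fixed weights. The sign of a leaf affects only the component formed by that leaf and its wire of level $0$, which has weight at most $1/M$. A sample of size at most $\eta M$ misses this component with probability at least $1-\eta$. So every learner has average risk at least $(1-\eta)^2>\epsilon'$.

(3) Let $\bar f\in\mathcal T$ take on each tree the value of $f$ at its root. An *edge* $b$ is a pair of consecutive points on a wire. Write $j(b)$ for its level and $\Delta_b$ for the absolute difference of $f$ across it. Different wires share no edge, because an edge of positive level has an endpoint outside both children. Since $W\ge e^{-d}$ on edges,
$$
\sum_ba_{j(b)}^2\Delta_b^2\le e^dR(f).\tag{7}
$$
Each leaf is joined to its root by a route that uses one wire of each level. There are at most $CM2^{-j}g2^{j/d}$ edges of level $j$, and each lies on at most $2^j$ routes. For $\beta=2/3$, Cauchy–Schwarz and (7) give
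$$
\int_{\rm leaves}|f-\bar f|\,dP_\xi\le\sum_b\frac{2^{j(b)}}M\Delta_b\le C\Big(\frac{\tau g}{Ma^2}\sum_{j=0}^J2^{j(1/d-1/3)}\Big)^{1/2}.
$$
The last sum is $S$, so (6) gives the stated term. The points other than leaves have mass at most $\eta$.

(4) Since $2\beta>1/d$, every route satisfies $\sum_ba_{j(b)}^{-2}\le Cg/a^2$. Let $E_i$ be the part of the left side of (7) that comes from the $i$-th box of level $J$. At each leaf of that box, $|f-\bar f|\le C\sqrt{gE_i}/a$.

Let $\hat p_i$ be the fraction of the sample in that box. Uniformly over $f\in\mathcal F_s$,
$$
\frac1n\sum_{l:\,X_l\text{ a leaf}}|f-\bar f|(X_l)\le\frac Ca\Big(gs\sum_i\hat p_i^2\Big)^{1/2}.
$$
Now use $\mathbb E\sum_i\hat p_i^2\le1/k+1/n\le2/k$ and (6). The other sample points add at most $2\eta$ in expectation, and so does $\operatorname{Rad}_n(\mathcal T)$. ∎

### 5.3 The Limits of Supervised Learning

**Proposition 4.** *Let $n\ge\eta^{-2}$. Then $N(\mathcal P_{\rm semi})\gtrsim n$. If $\Lambda$ is large enough, then $N(\mathcal P_{\rm semi})\gtrsim nG_d(\Lambda)$.*

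*Proof.* For the first claim, take $k$ atoms of equal mass, so far apart that every function into $[-1,1]$ has energy at most $\tau$. Empirical risk minimization with $n$ labels has excess risk at most $8\eta$. With independent random signs as labels, $\eta k$ examples leave average risk at least $1-\eta$. This also settles $d=1$.

For $d\ge2$, use the trees with $\beta=2/3$ and put $\Lambda'=1/(k\tau)\asymp\Lambda$. Suppose that
$$
Gg^3S^3\le\eta^4\Lambda'\qquad\text{and}\qquad C_1e^{-g^2/2}\Lambda'\le G.\tag{8}
$$
By the first condition and Lemma 6(3), empirical risk minimization over $\mathcal T$ has excess risk at most $C\eta$. Thus every $P_\xi$ is in $\mathcal P_{\rm semi}$. The second condition says that $\tau_0\le\tau$, so Lemma 6(2) gives $N(\mathcal P_{\rm semi})\gtrsim nG$.

Choose $g$ as below, and then the largest $J$ that satisfies the first condition. For large $\Lambda$ this gives $Gg^3S^3\ge c\eta^4\Lambda'$.

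* For $d=2$, take $g=\lceil\sqrt{2\log\Lambda'}\rceil$. Here $S\asymp G^{1/6}$, so $G\asymp\Lambda^{2/3}/g^2$.
* For $d=3$, take $g=\lceil\sqrt{8\log\log\Lambda'}\rceil$. Here $S=J+1$, so $G\asymp\Lambda/(g\log\Lambda)^3$.
* For $d\ge4$, take for $g$ a sufficiently large constant depending on $d$ and $\eta$. Here $S\le C$, so $G\ge c\eta^4\Lambda'/g^3$.

In each case the second condition holds for large $\Lambda$, and $G\asymp G_d(\Lambda)$. ∎

This completes the proof of Theorem 1. We add two remarks on how the gain is attained.

First, on these examples a finite unlabeled sample can replace knowledge of $P$. By (6) and (8), $a\gtrsim\tau$ and $M\le1/\tau$. Any interior point of a wire of level $0$ reveals the sign of its leaf. By a union bound, $\lesssim\tau^{-1}\log(1/\tau)$ unlabeled points identify $P_\xi$ with probability at least $1-\eta$.

Second, the constrained form of MR attains the gain if it is run with a tighter constraint. Take $g=\lceil\sqrt{2\log\Lambda'}\rceil$ for every $d\ge2$, and choose $J$ as before. Then (8) and Lemma 6(4) give $\operatorname{Rad}_n(\mathcal F_{\tau_0})\le C\eta$. By parts 1 and 3, empirical risk minimization over $\mathcal F_{\tau_0}$ has excess risk at most $C\eta$ relative to $\mathcal F_\tau$. This attains the optimal order in the plane, and loses at most a factor $(\log\Lambda)^{3/2}$ in higher dimensions.

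## 6 Rademacher Complexity and the Certified Gain

The distribution dependent analysis in [16] measures the benefit of MR by the Rademacher complexity of the regularized class. This quantity needs no labels, and a small value guarantees that empirical risk minimization over the class succeeds. We now determine the largest gain that comes with such a certificate. Let
$$
\mathcal P_{\rm rad}=\{P:\operatorname{Rad}_n(\mathcal F_\tau)\le\epsilon\}.
$$
The obstacle is that functions of low energy can have spikes at the labeled points, an effect identified by Nadler et al. [18].

**Theorem 2.** *Let $d\ge2$. If $n$ and $\Lambda$ exceed constants depending only on $d,\epsilon,\epsilon'$, then*
$$
\frac{N(\mathcal P_{\rm rad})}n\asymp\frac{\Lambda^{1/2}}{(\log\Lambda)^{3/4}}.
$$

*Proof.* For the lower bound, use the trees with $\beta=1/3$, so that $S\le C$. Take $g=\lceil\sqrt{2\log\Lambda'}\rceil$ and the largest $G=2^J$ with $G^2g^3\le\eta^4\Lambda'$. By Lemma 6(4), every $P_\xi$ is in $\mathcal P_{\rm rad}$. For large $\Lambda$ we have $\tau_0\le\tau$, so Lemma 6(2) gives $N(\mathcal P_{\rm rad})\gtrsim nG\asymp n\sqrt{\Lambda/g^3}$.

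For the upper bound, fix $P\in\mathcal P_{\rm rad}$ and let $g$ be the largest power of two with $e^{dg^2}\le\Lambda^{1/4}$. For a dyadic cube $A$ of side $g$, write $3A$ and $5A$ for its concentric enlargements, and put $m_A=\sum_{B_v\subseteq5A}q_v$. Then $P(5A)\le m_A$ and $\sum_Am_A\le C$.

We first construct a spike on $A$. For $t=1,\dots,g$, let the $t$-th *shell* consist of the cells at lattice sup-distance $t$ from the cells of $A$. At least half of these shells satisfy $\sum q_v\le2m_A/g$. Select them. Let $u_A$ be a continuous function of $\operatorname{dist}_\infty(x,A)$ that falls from $1$ to $0$, with equal slopes on the intervals $(t-1,t)$ of the selected shells and slope zero elsewhere. Then $u_A=1$ on $A$, $u_A=0$ off $3A$, and its slopes are at most $2/g$ in absolute value.

A segment $[x,x']$ meets at most $\|x-x'\|+2$ of the layers $\{t-1<\operatorname{dist}_\infty(\cdot,A)<t\}$, and each layer lies in its shell. Hence
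$$
(u_A(x)-u_A(x'))^2\le\frac4{g^2}\,(\|x-x'\|+2)\sum_{v\text{ in a selected shell}}\mathbf 1_{\{[x,x']\cap B_v\ne\emptyset\}}.
$$
If the segment meets $B_v$, then $(\|x-x'\|+2)W(x,x')\le Ce^{-|x-v|_1-|x'-v|_1}$. Integrating gives
$$
R(u_A)\le\frac C{g^2}\sum_{v\text{ in a selected shell}}q_v^2\le\frac{Cm_A^2}{g^3}.\tag{9}
$$

Call $A$ *thin* if $m_A\le\theta:=\sqrt{\eta g^3\tau/n}$, and let $Z$ be the union of the thin cubes. Call a sample point $X_i$ *isolated* if it lies in a thin cube $A_i$ and no other sample point lies in $5A_i$. The expected fraction of isolated points is at least $P(Z)-n\theta$. For large $\Lambda$ we have $n\theta=\sqrt{\eta g^3/\Lambda}\le\eta$.

Put $f=\sum_{i\text{ isolated}}\sigma_iu_{A_i}$. The cubes $3A_i$ are disjoint, so $|f|\le1$, and $\frac1n\sum_i\sigma_if(X_i)$ is the fraction of isolated points. By (9), $\mathbb E_\sigma R(f)\le Cn\theta^2/g^3=C\eta\tau$. So $f\in\mathcal F_\tau$ with probability at least $1-C\eta$. Since also $0\in\mathcal F_\tau$,
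$$
\epsilon\ge\operatorname{Rad}_n(\mathcal F_\tau)\ge P(Z)-C\eta.
$$
The number of cubes that are not thin is at most $V=\lceil C/\theta\rceil\lesssim n\sqrt{\Lambda/g^3}$. As $e^{dg^2}V\tau\lesssim\Lambda^{-1/4}$, Lemma 2 completes the proof. ∎

For large $\Lambda$ the functions $f$ in this proof are $1$-Lipschitz. Theorem 2 therefore also holds if $\mathcal P_{\rm rad}$ is defined by the Rademacher complexity of only the $1$-Lipschitz members of $\mathcal F_\tau$. It is not an artifact of allowing discontinuous hypotheses.

## 7 Discussion and Conclusion

We have determined the order of the largest factor in labels that knowledge of the input distribution can save under the energy constraint of MR. On the line it is bounded independently of the regularization. In the plane, where the concentric circles of [16] lie, it grows like $\Lambda^{2/3}/\log\Lambda$. The linear bound is missed by logarithmic factors in dimension three and attained from dimension four on. The extremal distributions are discretized networks of curves, so it is the ambient dimension that matters, through the room it leaves for branching.

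Theorems 1 and 2 also separate sample complexity from Rademacher complexity. For $d\ge2$, a family of distributions on which $\mathcal F_\tau$ has small Rademacher complexity realizes a polynomially smaller gain than is possible. This limits the certificate at the level $\tau$. As Section 5.3 shows, MR itself can do better when it regularizes more strongly than the assumption requires.

Our constants depend on $d$, $\epsilon$ and $\epsilon'$, and we have not optimized this dependence. The results concern fixed accuracies and say nothing about rates as $\epsilon\to0$. They also concern unnormalized Gaussian weights and the class of all bounded functions. A normalized Laplacian or an additional bound on a kernel norm defines a different problem.

Finally, a supervised learner can discard labels. So a learner with $n$ labeled and $m$ unlabeled points that succeeds on all of $\mathcal P_{\rm semi}$ needs $n+m\gtrsim nG_d(\Lambda)$. We do not know whether this many unlabeled points, together with a constant multiple of $n$ labels, always suffice.
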